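# The Sample Cost of Adversarial Robustness with Unlabeled Out-of-Domain Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Zhang, Ghorbani and Zou showed that $O(\varepsilon^2\sqrt d\log d)$ unlabeled points from a shifted domain suffice to learn an $\ell_\infty$-robust classifier for a $d$-dimensional sub-gaussian mixture, provided the relative shift is below $1/4$. We determine the minimax answer to their problem. For attack radius $\varepsilon$ and relative shift at most $\Delta$, robust learning from a bounded number of labels is possible if $\varepsilon^2+4\Delta^2<1$ and impossible if $\varepsilon^2+4\Delta^2>1$. In the first case the number of unlabeled points required is of order $\sqrt d/\min\{\log d,\,4\log(1/\Delta)\}$, so the logarithm belongs in the denominator. For vanishing shift we also find the leading constant and, for balanced classes, the exact trade-off between labeled and unlabeled data. The upper bounds need only four moments of the noise, whose coordinates may be dependent. The lower bounds apply to all algorithms and all classifiers.

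## 1 Introduction

A classifier that resists small perturbations can be much harder to learn than an accurate one. Schmidt et al. (2018) made this precise for two Gaussian classes in $\mathbb R^d$ with means $\pm\mu$, where $\|\mu\|=\sqrt d$, and noise level $\sigma\asymp d^{1/4}$. A constant number of examples gives high standard accuracy. Against $\ell_\infty$ attacks of radius $\varepsilon$, order $\varepsilon^2\sqrt d$ examples are sufficient and order $\varepsilon^2\sqrt d/\log d$ are necessary. Carmon et al. (2019) showed that the extra examples need no labels.

Deng et al. (2021) showed that they need not come from the target domain either. Their main result (their Theorem 3) measures the shift of the class means by a ratio $d_\nu$. It gives robust error $1\%$ from $\tilde n\gtrsim\varepsilon^2\sqrt d\log d$ unlabeled points when $d_\nu<1/4$, assuming sub-gaussian tails and a bound on certain conditional means. Their Theorem 5 shows that their algorithm can fail when $d_\nu\ge1/2$. This leaves a factor $\log^2d$ between the known sample sizes. It also leaves open the range $1/4\le d_\nu<1/2$, and whether a smaller shift saves any data.

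**Our contributions.** We settle these three points. Suppose $d_\nu\le\Delta$, the classes are balanced, and the number of labels is fixed and at least seven.

| | Shift | Noise | Unlabeled sample size |
|---|---|---|---|
| Carmon et al. | none | Gaussian | $O(\varepsilon^2\sqrt d)$ |
| Deng et al. | $\Delta<1/4$ | sub-gaussian, conditional-mean bound | $O(\varepsilon^2\sqrt d\log d)$ |
| This paper | $\Delta\to0$ | four moments | $(1+o(1))\dfrac{\sigma^2\operatorname{artanh}^2\varepsilon}{\min\{\log d,\,4\log(1/\Delta)\}}$ |
| This paper | fixed $0<\Delta<\frac12\sqrt{1-\varepsilon^2}$ | four moments | $\Theta(\sqrt d)$ |
| This paper | fixed $\Delta>\frac12\sqrt{1-\varepsilon^2}$ | even Gaussian | no number suffices |

The sizes in the third and fourth rows are both necessary and sufficient. The third row is one end of a phase boundary that we find for all combinations of labeled and unlabeled sample sizes. Averaging pseudo-labeled points, as the first two rows do, cannot reach this boundary. We use capped products of the observations instead.

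**Related works.** The closest results are those of Deng et al. (2021), Carmon et al. (2019) and Bhagoji et al. (2019). The last paper computes the exact Bayes risk of the supervised Gaussian problem under a Gaussian prior on $\mu$. This resolves the logarithmic gap of Schmidt et al. on average over that prior, and the optimal rule there already discards all but the largest coordinates. It gives no guarantee uniform in $\mu$, and it does not treat other noise laws, unlabeled data or shift.

Alayrac et al. (2019) and Zhai et al. (2019) also study in-domain unlabeled data. Dan et al. (2020) and Xing et al. (2022) obtain minimax rates for the robust excess risk, and Saberi et al. (2024) obtain generalization bounds with out-of-domain data. These bounds are governed by ratios of dimension to sample size, and do not locate a threshold at sample sizes of order $\sqrt d$ or less. Sehwag et al. (2022) bound the transfer of robustness from a proxy distribution by a conditional Wasserstein distance.

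Several of our tools are borrowed. Products of the form $\prod_i(1+\lambda X_i)$ are the capital processes of Waudby-Smith and Ramdas (2024), and are related to the estimator of Catoni (2012). Classifying with a few extreme features is a theme of Donoho and Jin (2008). Our pseudo-labeling step is a simple form of spectral clustering; compare Zhai et al. (2019) and Ndaoud (2022). The attack that subtracts the posterior mean is due to Schmidt et al. (2018), and its formulation through couplings to Bhagoji et al. (2019).

## 2 Set-up

The learner receives $n$ i.i.d. labeled pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ from the target domain. Independently, it receives $\tilde n$ i.i.d. unlabeled points $\tilde x_i$ from a shifted domain. It is evaluated on the target domain.

**Definition 1 (Robust classification error).** For a classifier $g:\mathbb R^d\to\{\pm1\}$ and a fresh target pair $(x,y)$,
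$$\beta^{\varepsilon,\infty}(g)=\mathbb P\big(\exists u:\ \|u-x\|_\infty\le\varepsilon,\ g(u)\ne y\big).$$

**Two-domain mixture model.** In the target domain, $y$ is uniform and $x=\mu_y+\xi$. In the shifted domain, a hidden label $\tilde y\in\{\pm1\}$ equals $1$ with probability $q$, and $\tilde x=\tilde\mu_{\tilde y}+\tilde\xi$. The noise is centered given the label, and its law may depend on both the label and the domain. Put
$$\mu=\frac{\mu_+-\mu_-}2,\qquad \tilde\mu=\frac{\tilde\mu_+-\tilde\mu_-}2,\qquad d_\nu=\max_{y}\frac{\|\tilde\mu_y-\mu_y\|}{\|\tilde\mu_+-\tilde\mu_-\|}.$$
The last quantity is the shift measure of Deng et al.

**Classifier class.** Our algorithms return linear rules $f_{w,b}(x)=\operatorname{sgn}(w^\top(x-b))$. Our lower bounds allow any measurable classifier.

**Remark 1.** Deng et al. apply linear rules to features $\vartheta(\cdot)$ of the input, and our $x$ stands for that feature vector. If $\vartheta$ is $L_1'$-Lipschitz in $\ell_\infty$, our upper bounds give robustness at radius $\varepsilon/L_1'$ in the input space.

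**Notations and terminology.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $a_\pm=\max\{\pm a,0\}$ for a real number $a$. Limits are taken as $d\to\infty$. The parameters $\varepsilon,q\in(0,1)$ and $K\ge3$ are fixed, while $n,\tilde n,\sigma,\Delta$ may depend on $d$. Constants $c,C>0$, and those hidden in $O$, $\lesssim$ and $\asymp$, do not depend on $d$. "With high probability" means with probability tending to one.

## 3 Theoretical Results

We begin with the supervised threshold, which serves as a benchmark. We then give the joint threshold for labeled and out-of-domain data under a vanishing shift, and finally treat shifts of constant size.

**Assumptions.** Let $\sigma\asymp d^{1/4}$. The class $\mathcal M(\Delta)$ consists of the models that satisfy the following.

1. Each of the four noise laws obeys $\mathbb E(u^\top\xi)^2\le\sigma^2$ and $\mathbb E(u^\top\xi)^4\le K\sigma^4$ for all unit vectors $u$.
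2. $\|\mu\|=\sqrt d$.
3. $d_\nu\le\Delta$.

Condition 2 fixes the unit of length. Condition 1 holds for all noise of sub-gaussian norm $O(d^{1/4})$, with suitable $\sigma$ and $K$. In particular, it covers the Gaussian generative models of Deng et al. We study the minimax robust error
$$\beta^*=\beta^*(n,\tilde n,\Delta)=\inf_{\hat g}\ \sup_{\mathcal M(\Delta)}\ \mathbb E\,\beta^{\varepsilon,\infty}(\hat g),$$
where the infimum is over all learning algorithms. It is nonincreasing in $n$ and $\tilde n$ and nondecreasing in $\Delta$. A constant classifier shows that $\beta^*\le1/2$.

### 3.1 Supervised learning under moment conditions

**Theorem 1 (Supervised threshold).** *Let $\tilde n=0$ and $n\log d/\sigma^2\to\tau$. If $\tau>\operatorname{artanh}^2\varepsilon$, then $\beta^*\to0$. If $\tau<\operatorname{artanh}^2\varepsilon$, then $\beta^*\to1/2$, even when the model is restricted to $x\sim\mathcal N(y\mu,\sigma^2I)$.*

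So the order $\sqrt d/\log d$ in the lower bound of Schmidt et al. is attainable for every $\mu$ and every admissible noise law. Theorem 1 is a special case of the next two theorems.

### 3.2 Optimal learning via out-of-domain data

Define
$$m=4q(1-q)\tilde n,\qquad L=\log d,\qquad \ell=\min\{L,\ 4\log(1/\Delta)\},$$
with $\ell=L$ when $\Delta=0$. Let $\mathcal F=\{(u_1,u_2)\in[0,\infty)^2: u_1^2+u_2^2\le L,\ u_2^2\le\ell\}$. The two samples enter our results through the single number
$$\Lambda(n,m)=\max_{(u_1,u_2)\in\mathcal F}\frac{u_1\sqrt n+u_2\sqrt m}{\sigma}
=\frac1\sigma\begin{cases}\sqrt{(n+m)L}, & mL\le (n+m)\ell,\\[2pt] \sqrt{n(L-\ell)}+\sqrt{m\ell}, & \text{otherwise.}\end{cases}$$

*Semi-supervised learning algorithm.* Call the labeled sample source 1 and the unlabeled sample source 2. Source $r$ has a rate $\lambda_r\ge0$ and a cap $H_r\ge1$. We call it *used* if $\lambda_r>0$. There is also a threshold $R$. These parameters are deterministic and are chosen in Appendix A.3.

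1. **Offset.** Set aside the first labeled example of each class, $x_+$ and $x_-$. Put $b=(x_++x_-)/2$ and $v_0=x_+-x_-$. If a class is missing, return a constant classifier.

2. **Pseudo-labels** (if source 2 is used). With $k=\lceil d^{1/3}\rceil$ and $D_l=\tilde x_{2l-1}-\tilde x_{2l}$, compute $v=k^{-1}\sum_{l\le k}(D_l^\top v_0)D_l$, and discard these $2k$ points. Label a remaining point $+1$ if its score $v^\top\tilde x_i$ exceeds the midpoint of the largest and smallest scores, and $-1$ otherwise.

3. **Blocks.** Let $N=\lceil d^{1/4}\rceil$. In each used source, split the remaining points of each class, in order, into $N$ equal groups, dropping remainders. Let $V_i^r\in\mathbb R^d$ be half the difference between the $i$th positive and the $i$th negative group average. For an unused source put $V_i^r=0$.

4. **Capped products.** For each coordinate $j$ and sign $\omega\in\{\pm1\}$, put
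$$Q_j^{r,\omega}=\min\Big\{H_r,\ \prod_{i=1}^N\Big(1+\frac{\omega\lambda_rV^r_{ij}}N\Big)_+\Big\},\qquad Q_j^\omega=Q_j^{1,\omega}Q_j^{2,\omega}.$$

5. **Output.** Let $Y=N^{-1}\sum_iV_i^r$ for the used source with the smallest cap, and let $z_j=\operatorname{sgn}(Y_j)(|Y_j|-2R)_+$. With $\lambda=\lambda_1+\lambda_2$ and $c_\lambda=\frac12(\sinh\lambda+\lambda/\cosh\lambda)$, return $f_{w,b}$ for
$$w=Q^+-Q^-+8c_\lambda z.$$

The algorithm takes $O((n+\tilde n)d)$ arithmetic operations. The next two theorems are our main result.

**Theorem 2 (Robust accuracy).** *Let $\Delta\to0$. If $\liminf\tanh\Lambda(n,m)>\varepsilon$, then $\beta^*\le2^{-n}+o(1)$. The algorithm above, suitably tuned, attains this bound.*

**Theorem 3 (Lower bound for all algorithms).** *Let $\Delta\to0$ and $\chi=2q-1$. If $\limsup\tanh\Lambda((1+\chi^2)n,m)<\varepsilon$, then $\beta^*\to1/2$. This remains true if the noise is $\mathcal N(0,\sigma^2I)$ and the hidden labels are revealed to the learner.*

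The two values of $\Lambda$ differ by at most $|\chi|\sqrt{nL}/\sigma$. The theorems therefore match if $q=1/2$, and they match for every $q$ if $n=o(\sqrt d/\log d)$. In these cases the largest attack radius that can be learned is $\tanh\Lambda(n,m)+o(1)$. The term $2^{-n}$ comes only from the chance that all the labels agree.

**Remark 2.** Take $q=1/2$. If $\Delta\le d^{-1/4}$, only $n+\tilde n$ matters, so an unlabeled out-of-domain point is worth as much as a labeled target point. If $\Delta\to0$ more slowly than every power of $d$, the boundary is, to leading order,
$$\sqrt{n\log d}+2\sqrt{\tilde n\log(1/\Delta)}=\sigma\operatorname{artanh}\varepsilon .$$

**Remark 3.** The intuition for the weights is as follows. Whatever the noise law, $Q_j^\pm$ has mean close to $e^{\pm\lambda\mu_j}$. Coordinate $j$ then adds about $2(\mu_j\sinh\lambda\mu_j-\varepsilon\cosh\lambda\mu_j)$ to the robust margin. Under $\|\mu\|^2=d$, the sum of these terms is positive once $\tanh\lambda>\varepsilon$. As the sample shrinks, the weight concentrates on fewer coordinates. It must stay spread over more than $\sigma^2$ coordinates to average out the test noise, and over more than $\Delta^2d$ to average out the shift. These two requirements give the two constraints in $\mathcal F$.

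**Remark 4.** A change of estimator is needed. Take Gaussian noise, no shift, correct pseudo-labels and $1\ll m\ll\sigma^2$. The half-difference of class averages is $w=\mu+sZ$, with $Z$ standard normal and $s\sim\sigma/\sqrt m\to\infty$. With high probability $\varepsilon\|w\|_1\asymp sd$, which dominates both $w^\top\mu$ and $\sigma\|w\|$. For any offset, the robust error is then at least $1/2-o(1)$.

**The largest tolerable shift.** For shifts of constant size, averaging has the optimal order, provided the offset is taken from the labeled data.

**Theorem 4 (Critical shift).** *Let $\Delta\ge0$ be fixed.*

*(a) If $\varepsilon^2+4\Delta^2<1$ and*
$$\liminf\frac m{\sigma^2}>\frac{(1+2\Delta)^2\varepsilon^2}{1-4\Delta^2-\varepsilon^2},$$
*then $\beta^*\le2^{-n}+o(1)$. This is attained by running Steps 1 and 2 and taking $w$ to be half the difference of the pseudo-labeled class averages.*

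*(b) If $\varepsilon^2+4\Delta^2>1$ and $n=o(\sqrt d/\log d)$, then $\beta^*\to1/2$ for every $\tilde n$, even with Gaussian noise.*

Thus every shift below $1/2$ is tolerable for small enough attacks. Deng et al. prove their theorem for a sufficiently large separation constant, which in our units makes $\varepsilon$ small. Part (b) shows that some such restriction is necessary.

**The number of unlabeled points.** With a constant number of labels, as in Deng et al., the results combine as follows.

**Corollary 1.** *Fix $n\ge7$, and let $\tilde n^*$ be the least $\tilde n$ for which $\beta^*\le1\%$. If $\limsup(\varepsilon^2+4\Delta^2)<1$, then*
$$\tilde n^*\asymp\frac{\sqrt d}{\min\{\log d,\,4\log(1/\Delta)\}}.$$
*If $\Delta\to0$, then*
$$\tilde n^*=(1+o(1))\,\frac{\sigma^2\operatorname{artanh}^2\varepsilon}{4q(1-q)\min\{\log d,\,4\log(1/\Delta)\}}.$$

Depending on the shift, this improves the bound of Deng et al. by a factor of order between $\log d$ and $\log^2d$. At $\Delta=0$ it improves that of Carmon et al. by a factor of order $\log d$.

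## 4 Further Discussions

The results separate three effects of a domain shift. Below $d^{-1/4}$ it costs nothing to leading order. Between $d^{-1/4}$ and the critical value $\frac12\sqrt{1-\varepsilon^2}$ it costs at most a logarithmic factor. Beyond the critical value, unlabeled data cannot replace labels.

Some constants remain open. For fixed $\Delta>0$ we determine only the order of $\tilde n^*$. For $q\ne1/2$ and $n\asymp\sqrt d/\log d$, Theorems 2 and 3 differ by a factor $1+\chi^2<2$ in $n$.

Our statements are asymptotic with $\varepsilon$ fixed, and the tuning in Theorem 2 uses the parameters of the model class, including $\sigma$ and $\Delta$. Some error terms decay slowly, and we make no empirical claim about moderate dimensions. Adaptive tuning and finite-sample versions are natural next steps.

## References

- J.-B. Alayrac, J. Uesato, P.-S. Huang, A. Fawzi, R. Stanforth, P. Kohli. Are labels required for improving adversarial robustness? NeurIPS, 2019.
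- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019. arXiv:1909.12272.
- Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. C. Duchi. Unlabeled data improves adversarial robustness. NeurIPS, 2019. arXiv:1905.13736.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
- C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML, 2020. arXiv:2006.16384.
- Z. Deng, L. Zhang, A. Ghorbani, J. Zou. Improving adversarial robustness via unlabeled out-of-domain data. AISTATS, 2021. arXiv:2006.08476.
- D. Donoho, J. Jin. Higher criticism thresholding: optimal feature selection when useful features are rare and weak. PNAS, 2008.
- M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. Ann. Statist., 2022.
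- A. H. Saberi, A. Najafi, A. Heidari, M. H. Movasaghinia, A. Motahari, B. H. Khalaj. Out-of-domain unlabeled data improves generalization. ICLR, 2024. arXiv:2310.00027.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. NeurIPS, 2018. arXiv:1804.11285.
- V. Sehwag et al. Robust learning meets generative models: can proxy distributions improve adversarial robustness? ICLR, 2022. arXiv:2104.09425.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. J. R. Stat. Soc. B, 2024.
- Y. Xing, Q. Song, G. Cheng. Unlabeled data help: minimax analysis and adversarial robustness. AISTATS, 2022. arXiv:2202.06996.
- R. Zhai, T. Cai, D. He, C. Dan, K. He, J. Hopcroft, L. Wang. Adversarially robust generalization just requires more unlabeled data. arXiv:1906.00555, 2019.

# Appendix

## A Omitted Proofs

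### A.1 Notation

We prove the upper bounds along an arbitrary sequence of models in $\mathcal M(\Delta)$, which makes them uniform over the class. It suffices to show that every subsequence of dimensions has a further subsequence on which the claim holds, so we pass to subsequences freely. Inequalities are asserted for large $d$. The symbols $O_P$ and $o_P$ have their usual meaning, and $\varphi,\Phi$ are the standard normal density and distribution function.

The *robust margin* of $w$ is
$$M(w)=w^\top\mu-\varepsilon\|w\|_1 .$$
It is positively homogeneous and satisfies $M(w+w')\ge M(w)+M(w')$.

If $W_i$ are independent and centered, with $\mathbb EW_i^2\le v_i$ and $\mathbb EW_i^4\le K'v_i^2$, then expanding the fourth power gives
$$\mathbb E\Big(\sum_iW_i\Big)^4\le(K'+3)\Big(\sum_iv_i\Big)^2.\tag{1}$$

### A.2 Reductions common to the upper bounds

**Lemma 1.** *Let $w$ be independent of $(x_+,x_-)$. If $M(w)>0$ with high probability and $\sigma\|w\|/M(w)=o_P(1)$, then $\mathbb E\beta^{\varepsilon,\infty}(f_{w,b})\to0$.*

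*Proof.* Write $b=(\mu_++\mu_-)/2+\bar\xi$, where $\bar\xi$ is centered with covariance at most $\sigma^2I/2$. For a test pair,
$$yw^\top(x-b)=w^\top\mu+yw^\top(\xi-\bar\xi).$$
An attack can succeed only if this is at most $\varepsilon\|w\|_1$. Given $w$ with $M(w)>0$, Chebyshev's inequality bounds the probability of that event by $3\sigma^2\|w\|^2/(2M(w)^2)$. Bounded convergence finishes the proof. ∎

**Lemma 2.** *If $\Delta<1/2$ and $\kappa=\sqrt{1-4\Delta^2}$, then*
$$\|\tilde\mu-\mu\|\le2\Delta\|\tilde\mu\|,\qquad \frac{\sqrt d}{1+2\Delta}\le\|\tilde\mu\|\le\frac{\sqrt d}{1-2\Delta},\qquad \mu^\top\tilde\mu\ge\kappa\sqrt d\,\|\tilde\mu\|.$$

*Proof.* We have $\|\tilde\mu-\mu\|\le\max_y\|\tilde\mu_y-\mu_y\|\le2\Delta\|\tilde\mu\|$. The triangle inequality gives the second claim. Squaring the first gives $2\mu^\top\tilde\mu\ge d+\kappa^2\|\tilde\mu\|^2\ge2\kappa\sqrt d\|\tilde\mu\|$. ∎

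**Lemma 3.** *Suppose $\limsup\Delta<1/2$, $d^{2/5}\le\tilde n\lesssim\sqrt d$, and both classes occur in the labeled sample. Then, with high probability, every pseudo-label from Step 2 is correct.*

*Proof.* By Lemma 2, $v_0^\top\tilde\mu=2\mu^\top\tilde\mu+O_P(\sigma\sqrt d)$ is positive and of order $d$ with high probability. Also $\|v_0\|=O_P(d^{3/4})$. It therefore suffices to argue conditionally on a $v_0$ with $v_0^\top\tilde\mu\asymp d$ and $\|v_0\|\le Ad^{3/4}$, for an arbitrary constant $A$.

The difference $D=D_1$ satisfies $\mathbb EDD^\top=8q(1-q)\tilde\mu\tilde\mu^\top+\Sigma$ with $0\preceq\Sigma\preceq2\sigma^2I$. Hence
$$\mathbb E\,v^\top\tilde\mu=8q(1-q)\|\tilde\mu\|^2\,v_0^\top\tilde\mu+O(d^{7/4})\asymp d^2,\qquad\|\mathbb Ev\|\lesssim d^{3/2}.$$
Assumption 1 gives $\mathbb E(D^\top v_0)^4\lesssim d^4$, $\mathbb E(D^\top\tilde\mu)^4\lesssim d^4$ and $\mathbb E\|D\|^4\lesssim d^3$. By Cauchy–Schwarz,
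$$\operatorname{Var}(v^\top\tilde\mu)\lesssim d^4/k,\qquad\mathbb E\|v-\mathbb Ev\|^2\lesssim d^{7/2}/k.$$
So $v^\top\tilde\mu\ge cd^2$ with high probability, and $\|v\|=O_P(d^{19/12})$.

The remaining points are independent of $v$. A union bound with fourth moments gives
$$\max_{i>2k}|v^\top\tilde\xi_i|=O_P(\tilde n^{1/4}\sigma\|v\|)=O_P(d^{47/24}).$$
Uniformly in $i>2k$, the score of $\tilde x_i$ is therefore $v^\top(\tilde\mu_++\tilde\mu_-)/2+\tilde y_iv^\top\tilde\mu+o_P(d^2)$. Both hidden classes occur with high probability, and then the midpoint of the range of scores separates them. ∎

**Reduction.** The upper bounds are trivial for $n\le1$. For $n\ge2$, a class is missing from the labeled sample with probability $2^{1-n}$, and the constant classifier then has error $1/2$. This contributes $2^{-n}$.

Otherwise, Lemma 3 lets us replace the pseudo-labels by the hidden labels at a cost of $o(1)$. We do so, and then condition on all labels. The two sources are now independent of each other and of $(x_+,x_-)$. By the law of large numbers, we may assume that the class frequencies converge to the class probabilities in each sample whose size diverges. It remains to verify the margin conditions of Lemma 1.

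### A.3 Proof of Theorem 2

**Choice of parameters.** We may assume $\tilde n\le\lceil\sigma^2\rceil$ by discarding points. This preserves the hypothesis, because $\Lambda\ge\sqrt{m\ell}/\sigma$ and $\ell\to\infty$.

Let $u^*\in\mathcal F$ attain $\Lambda(n,m)$. For a small constant $\gamma>0$ put
$$(t_1,t_2)=(1-2\gamma)u^*+\gamma\big(\sqrt{L/2},\sqrt{\ell/2}\big).$$
Then $t_1,t_2\to\infty$, and $(t_1,t_2)\in(1-\gamma)\mathcal F$ by convexity. So there is a constant $\theta\in(0,1)$ with
$$(1+10\theta)(t_1^2+t_2^2)\le L,\qquad(1+10\theta)t_2^2\le\ell.\tag{2}$$

Write $n_1=n$ and $n_2=m$. Along a subsequence, $t_r\sqrt{n_r}/\sigma\to\Lambda_r\in[0,\infty]$. If $\gamma$ is small enough, $\Lambda_1+\Lambda_2>\operatorname{artanh}\varepsilon$. Choose constants $\lambda_r$, with $\lambda_r=0$ if $\Lambda_r=0$ and $0<\lambda_r<\Lambda_r$ otherwise, so that $\lambda=\lambda_1+\lambda_2$ satisfies $\tanh\lambda>\varepsilon$. Set
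$$H_r=e^{(1/2+\theta)t_r^2},\qquad t=\min\{t_r:\lambda_r>0\},\qquad R=t^{3/2}.$$
We repeatedly use that $R\to\infty$, $R=o(t^2)$ and $t^2\le\log d$.

A used source has $n_r\gtrsim\sqrt d/\log d$. This is much larger than $N$ and $k$, and Lemma 3 applies when source 2 is used. If source 2 is unused, the algorithm never reads it, so we may take $\tilde\mu=\mu$. In either case, (2) and Lemma 2 give
$$H_1H_2\le d^{1/2-c},\qquad H_2\|\tilde\mu-\mu\|^2\le Cd\,e^{-4\theta t^2}.\tag{3}$$
For the second bound we used $\Delta^2\le e^{-\ell/2}\le e^{-(1/2+5\theta)t_2^2}$.

Put $a^1=\mu$, $a^2=\tilde\mu$ and $X_i^r=\lambda_rV_i^r/N$. If the groups of a used source have sizes $k_+$ and $k_-$, then $V^r_i$ has mean $a^r$ and covariance at most
$$\frac{\sigma^2}4\Big(\frac1{k_+}+\frac1{k_-}\Big)I=(1+o(1))\frac{N\sigma^2}{n_r}I.$$
The vectors $X_1^r,\dots,X_N^r$ are i.i.d. By $\lambda_r<\Lambda_r$ and (1), they satisfy
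$$\mathbb EX_i^r=\frac{\lambda_ra^r}N,\qquad\operatorname{Cov}(X_i^r)\preceq\frac{t_r^2}NI,\qquad\mathbb E(X_{ij}^r-\mathbb EX_{ij}^r)^4\le\frac{Ct_r^4}{N^2}.\tag{4}$$
For an unused source, (4) holds trivially.

We compare the capped products with the raw products
$$P_j^{r,\omega}=\prod_{i=1}^N(1+\omega X_{ij}^r),\qquad P_j^\omega=P_j^{1,\omega}P_j^{2,\omega}.$$

**Lemma 4.** *The following hold uniformly in $j$, $r$ and $\omega$.*

*(i) $\mathbb EQ_j^{r,\omega}\le2\exp(\lambda_r(\omega a_j^r)_+)$.*

*(ii) If $|a_j^r|\le7R$, then $\mathbb E|P_j^{r,\omega}|\le e^{CR}$ and $\mathbb E|Q_j^{r,\omega}-P_j^{r,\omega}|\le e^{-ct^2}$.*

*Proof.* We drop the indices on $P$ and $Q$. For an unused source $P=Q=1$, so let the source be used. Write $u=\omega X_{1j}^r=\bar u+u'$ with $\bar u=\mathbb Eu$. Let $\bar P=\prod_i(1+\omega X_{ij}^r)_+$, so that $Q=\min\{H_r,\bar P\}$.

(i) Since $(1+u')_-\le u'^4$,
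$$\mathbb E(1+u)_+\le\bar u_++\mathbb E(1+u')_+\le1+\bar u_++Ct_r^4/N^2.$$
Raise this to the power $N$ and use $t_r^4/N\le L^2/N\to0$.

(ii) Now $|\bar u|\le CR/N\le1/2$, so $(1+u)_-\le8u'^4$. Hence $\mathbb E|1+u|\le1+\bar u+Ct_r^4/N^2$. Since $\mathbb EP=(1+\bar u)^N\le e^{CR}$, we get $\mathbb E|P|\le(1+CL^2/N)\mathbb EP$, which proves the first claim.

The variable $\bar P$ equals $P$ if no factor is negative, and equals $0$ otherwise. So $|P-\bar P|=|P|-\bar P$. Moreover $\mathbb E\bar P=(\mathbb E(1+u)_+)^N\ge\mathbb EP$. Thus
$$\mathbb E|P-\bar P|\le\mathbb E|P|-\mathbb EP\le e^{CR}L^2/N\le e^{-ct^2}.$$

It remains to bound the effect of the cap. For all real $u$,
$$(1+u)_+^{1+\theta}\le1+(1+\theta)u+\tfrac12\theta(1+\theta)u^2+C|u|^3.$$
For $|u|\le1/2$ this is Taylor's theorem, and otherwise the last term dominates the others. By (4), $N\mathbb Eu^2\le t_r^2+o(1)$ and $N\mathbb E|u|^3=o(1)$. Therefore $\mathbb E\bar P^{1+\theta}\le\exp(\frac12\theta(1+\theta)t_r^2+CR)$, and
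$$\mathbb E(\bar P-Q)\le H_r^{-\theta}\,\mathbb E\bar P^{1+\theta}\le\exp\big(-\tfrac12\theta^2t_r^2+CR\big)\le e^{-ct^2}.\qquad∎$$

The next inequality is what makes the bound uniform in $\mu$.

**Lemma 5.** *For all $\lambda>0$ and $a\in\mathbb R$,*
$$a\sinh(\lambda a)-\tanh(\lambda)\cosh(\lambda a)\ge c_\lambda(a^2-1).$$

*Proof.* With $s=a^2$, the left side is $A(s)=\sum_{k\ge0}\alpha_ks^k$, where
$$\alpha_k=\frac{\lambda^{2k-1}(2k-\lambda\tanh\lambda)}{(2k)!}.$$
The coefficients are first negative and then nonnegative, and their sum is $A(1)=0$. So every tail sum $T_l=\sum_{k>l}\alpha_k$ is nonnegative. Now
$$A(s)=\sum_k\alpha_k(s^k-1)=(s-1)\sum_{l\ge0}T_ls^l.$$
The last series is nondecreasing on $[0,\infty)$ and equals $A'(1)$ at $s=1$. Hence $A(s)\ge A'(1)(s-1)$ on both sides of $1$. Direct differentiation gives $A'(1)=c_\lambda$. ∎

**Decomposition of the margin.** Since $Q_j^\omega\ge0$,
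$$M(w)\ge\sum_{j}\sum_{\omega}(\omega\mu_j-\varepsilon)Q_j^\omega+8c_\lambda M(z).\tag{5}$$
Split the coordinates into large, shifted and regular ones:
$$J_1=\{j:|\mu_j|>6R\},\qquad J_2=\{j\notin J_1:|\tilde\mu_j-\mu_j|>e^{-\theta t^2}\},\qquad J_0=(J_1\cup J_2)^c.$$
By $\|\mu\|^2=d$ and (3),
$$\sum_{j\in J_1}(|\mu_j|+1)\le\frac d{3R},\qquad H_2|J_2|\le Cd\,e^{-2\theta t^2}.\tag{6}$$
In particular, $|J_0|=d-o(d)$ and $\sum_{j\in J_2}\mu_j^2=o(d)$. We also use $\sum_j(|\mu_j|+1)\le2d$.

**Step 1: regular coordinates.** For $j\in J_0$ we have $|a_j^r|\le7R$ for both sources. Lemma 4 and the independence of the sources give $\mathbb E|Q_j^\omega-P_j^\omega|\le e^{-ct^2}$. So replacing $Q$ by $P$ in the part of (5) indexed by $J_0$ changes it by $o_P(d)$. The raw products have mean
$$\mathbb EP_j^\omega=\prod_r\Big(1+\frac{\omega\lambda_ra_j^r}N\Big)^N=e^{\omega\lambda\mu_j}\big(1+O(R^2/N+e^{-\theta t^2})\big)=e^{\omega\lambda\mu_j}+O(e^{-ct^2}).$$

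Next we bound their fluctuations. Fix $\omega$, and define matrices indexed by $J_0$:
$$\Gamma^r_{jj'}=\frac{\operatorname{Cov}(X_{1j}^r,X_{1j'}^r)}{(1+\omega\mathbb EX_{1j}^r)(1+\omega\mathbb EX_{1j'}^r)}.$$
By (4), $\|\Gamma^r\|\le(1+o(1))t_r^2/N$. Independence of the blocks gives the exact identity
$$\operatorname{Cov}(P_j^\omega,P_{j'}^\omega)=\mathbb EP_j^\omega\,\mathbb EP_{j'}^\omega\,\big[(1+\Gamma^1_{jj'})^N(1+\Gamma^2_{jj'})^N-1\big].$$
The bracket is a polynomial with nonnegative coefficients and no constant term. Entrywise products satisfy Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$, because $A\circ B$ is a submatrix of $A\otimes B$. So, by (2), the matrix of brackets has norm at most
$$(1+\|\Gamma^1\|)^N(1+\|\Gamma^2\|)^N\le e^{(1+o(1))(t_1^2+t_2^2)}\le d^{1-c}.$$
It follows that
$$\operatorname{Var}\Big(\sum_{j\in J_0}(\omega\mu_j-\varepsilon)P_j^\omega\Big)\le d^{2-c}e^{CR}=o(d^2).$$
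Chebyshev's inequality, Lemma 5 and $\cosh\ge1$ now give
$$\begin{aligned}\sum_{j\in J_0}\sum_\omega(\omega\mu_j-\varepsilon)Q_j^\omega&=2\sum_{j\in J_0}\big(\mu_j\sinh\lambda\mu_j-\varepsilon\cosh\lambda\mu_j\big)+o_P(d)\\&\ge2c_\lambda\sum_{j\in J_0}(\mu_j^2-1)+2(\tanh\lambda-\varepsilon)|J_0|-o_P(d).\end{aligned}\tag{7}$$

**Step 2: products on the other coordinates.** Call a pair $(j,\omega)$ *favorable* if $j\in J_1$ and $\omega\mu_j>0$. Let $G$ be the sum of $Q_j^\omega$ over the favorable pairs. These pairs contribute at least $G$ to (5). Let $\mathcal U$ be the set of all other pairs with $j\notin J_0$. We claim that
$$\mathbb E\sum_{(j,\omega)\in\mathcal U}(|\mu_j|+1)Q_j^\omega=o(d).\tag{8}$$
There are three cases. Each uses Lemma 4(i), and the first and third also use $Q_j^{2,\omega}\le H_2$.

- If $j\in J_2$, then $(|\mu_j|+1)\mathbb EQ_j^\omega\le e^{CR}H_2$. These pairs total $o(d)$ by (6).
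- If $j\in J_1$, $\omega\mu_j<0$ and $\omega\tilde\mu_j\le0$, then $\mathbb EQ_j^\omega\le4$. These pairs total $o(d)$ by (6).
- If $j\in J_1$ and $\omega\mu_j<0<\omega\tilde\mu_j$, then $\mathbb EQ_j^\omega\le2H_2$ and $|\mu_j|+1\le(\tilde\mu_j-\mu_j)^2$. These pairs total $o(d)$ by (3).

**Step 3: the thresholded term.** The source $r$ that defines $Y$ has $t_r=t$. Write $Y=a^r+\eta$. By (1) and (4), $\mathbb E\eta_j^4\le Ct^4$. Let $\eta_j'=\eta_j\mathbf 1\{|\eta_j|\le R\}$, and let $z'$ be the soft threshold of $\mu+\eta'$ at level $2R$. Soft thresholding is 1-Lipschitz, so
$$|M(z)-M(z')|\le\sum_j(|\mu_j|+1)\big(|\eta_j-\eta_j'|+|\tilde\mu_j-\mu_j|\big).$$
We have $\mathbb E|\eta_j-\eta_j'|\le Ct^4/R^3\to0$. By Cauchy–Schwarz, the shift terms total at most $2\sqrt d\|\tilde\mu-\mu\|=o(d)$. So the right side is $o_P(d)$.

If $|\mu_j|\le R$, then $z_j'=0$. Otherwise $z'_j\mu_j\ge0$ and $|z_j'|\ge|\mu_j|-3R$. Thus coordinate $j$ contributes $(|\mu_j|-\varepsilon)|z_j'|\ge0$ to $M(z')$, and it contributes at least $\mu_j^2/4$ if $j\in J_1$. Hence
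$$8c_\lambda M(z)\ge2c_\lambda\sum_{j\in J_1}\mu_j^2-o_P(d).\tag{9}$$

**Step 4: conclusion.** Insert (7), (8) and (9) into (5). Since $\sum_{j\in J_0\cup J_1}\mu_j^2-|J_0|=o(d)$,
$$M(w)\ge2(\tanh\lambda-\varepsilon)d+G-o_P(d).$$
So $M(w)\ge c(d+G)$ with high probability.

By Lemma 4(i) on $J_0$ and by (8), $\sum_{j,\omega}Q_j^\omega\le G+O_P(de^{CR})$. Also $\|z\|^2\le\|Y\|^2=O_P(dt^2)$. Using $0\le Q_j^\omega\le H_1H_2$ and (3),
$$\|w\|^2\le2H_1H_2\sum_{j,\omega}Q_j^\omega+C\|z\|^2=O_P\big(d^{1/2-c}e^{CR}\big)\,(d+G).$$
Therefore $\sigma^2\|w\|^2/M(w)^2=O_P(d^{-c}e^{CR})=o_P(1)$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Our prior is not Gaussian, so subtracting the posterior mean does not make the two classes identical. The next lemma shows that a small extra perturbation removes what remains.

**Lemma 6.** *Fix $0<\varepsilon'<\varepsilon$ and $|\chi|\le1$. Let $\mu$ have independent $\pm1$ entries with means $h_j$, and let $B$ be a set containing every $j$ with $|h_j|>\varepsilon'$. Let the target classes be $\mathcal N((y-\chi)\mu,\sigma^2I)$. Then every classifier $g$ that does not depend on $\mu$ satisfies*
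$$\mathbb E_\mu\,\beta^{\varepsilon,\infty}(g)\ge\frac12-\frac{\sqrt{|B|}}\sigma-o(1),$$
*where the $o(1)$ is uniform in $g$ and $h$.*

*Proof.* Fix $y$. The variable $W_j=(y-\chi)(\mu_j-h_j)/\sigma$ is centered and bounded by $4/\sigma$ in absolute value. Let $\Psi_j(u)=\mathbb E\Phi(u-W_j)$ be the distribution function of $W_j$ plus an independent standard normal. Put $\delta=(\varepsilon-\varepsilon')/\sigma$.

For $|u|\le\log d$ and $|u'-u|\le5/\sigma$ we have $|\varphi'(u')|\le C\varphi(u)\log d$. Taylor's theorem then gives
$$\Psi_j(u\pm\delta)=\Phi(u)\pm\delta\varphi(u)+O\big(\sigma^{-2}\varphi(u)\log d\big).$$
Since $\sigma\gg\log d$, it follows that $\Psi_j(u-\delta)\le\Phi(u)\le\Psi_j(u+\delta)$. That is, $|\Psi_j^{-1}(\Phi(u))-u|\le\delta$ whenever $|u|\le\log d$.

Let $Z\sim\mathcal N(0,I)$. The vector with entries $x_j=(y-\chi)h_j+\sigma\Psi_j^{-1}(\Phi(Z_j))$ has the law of a test input of class $y$, averaged over $\mu$. With high probability $\|Z\|_\infty\le\log d$. On that event $x$ is within $\ell_\infty$ distance $\varepsilon-\varepsilon'$ of $(y-\chi)h+\sigma Z$. It is therefore within $\varepsilon$ of
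$$x'_y=yh_B-\chi h+\sigma Z,$$
where $h_B$ agrees with $h$ on $B$ and vanishes elsewhere.

The laws of $x'_+$ and $x'_-$ are at total variation distance $2\Phi(\|h_B\|/\sigma)-1\le\sqrt{|B|}/\sigma$. The claim follows from
$$\mathbb E_\mu\beta^{\varepsilon,\infty}(g)\ge\frac12\sum_y\mathbb P(g(x_y')\ne y)-o(1).\qquad∎$$

**Sample sizes.** Give the learner $\lceil c\sigma^2/L\rceil$ extra labeled points and $\lceil c\sigma^2/\ell\rceil$ extra unlabeled points. This raises $\Lambda$ by $O(\sqrt c)$, so the hypothesis survives for small $c$. The hypothesis also bounds $nL/\sigma^2$ and $m\ell/\sigma^2$ from above. We may thus assume $n\asymp\sigma^2/L$ and $\tilde n\asymp\sigma^2/\ell$.

Reveal the hidden labels, and put
$$\rho_1^2=\sigma^{-2}\sum_i(y_i-\chi)^2,\qquad\rho_2^2=\sigma^{-2}\sum_i(\tilde y_i-\chi)^2.$$
We have $\mathbb E(y-\chi)^2=1+\chi^2$ and $\mathbb E(\tilde y-\chi)^2=4q(1-q)$. By the law of large numbers, there are constants $\zeta>0$ and $\varepsilon'<\varepsilon$ such that, with high probability,
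$$\rho_1\asymp L^{-1/2},\qquad\rho_2\asymp\ell^{-1/2},\qquad(1+\zeta)\max_{\mathcal F}(\rho_1u_1+\rho_2u_2)\le\operatorname{artanh}\varepsilon'.\tag{10}$$
We condition on labels that satisfy (10).

**The prior.** Take noise $\mathcal N(0,\sigma^2I)$ and class means $\mu_y=(y-\chi)\mu$ and $\tilde\mu_y=(y-\chi)\tilde\mu$. Let $p=e^{-(1+\zeta)\ell/2}$ if $\ell<L$, and $p=0$ if $\ell=L$. Independently for each $j$, draw $\mu_j$ uniformly from $\{\pm1\}$. With probability $1-p$, put $\tilde\mu_j=\mu_j$. Otherwise call $j$ a *decoy*, and draw $\tilde\mu_j\sim\mathcal N(0,\ell^2)$ independently of $\mu_j$.

We always have $\|\mu\|=\sqrt d$ and $d_\nu\le\|\tilde\mu-\mu\|/\|\tilde\mu\|$. If $p=0$ there is no shift. If $p>0$, then $\Delta^2=e^{-\ell/2}$ and
$$\mathbb E\|\tilde\mu-\mu\|^2=dp(1+\ell^2)=o(d\Delta^2).$$
So the model lies in $\mathcal M(\Delta)$ with high probability. Consequently $\beta^*$ is at least the Bayes risk minus $o(1)$.

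**The posterior.** The statistics
$$U=\frac{\sum_i(y_i-\chi)x_i}{\sigma^2\rho_1}=\rho_1\mu+Z,\qquad\tilde U=\frac{\sum_i(\tilde y_i-\chi)\tilde x_i}{\sigma^2\rho_2}=\rho_2\tilde\mu+\tilde Z$$
are sufficient, where $Z$ and $\tilde Z$ are independent standard normal vectors. Let $\psi$ be the density of $\mathcal N(0,s_0^2)$, with $s_0^2=1+\rho_2^2\ell^2\asymp\ell$. Given the data, the $\mu_j$ are independent, with means
$$h_j=\tanh\big(\rho_1U_j+S(\tilde U_j)\big),\qquad S(u)=\frac12\log\frac{(1-p)\varphi(u-\rho_2)+p\psi(u)}{(1-p)\varphi(u+\rho_2)+p\psi(u)}.$$
The ratio lies between $1$ and $e^{2\rho_2u}$, so $|S(u)|\le\rho_2|u|$.

When $p>0$, the decoys make large values of $\tilde U_j$ uninformative. Put $u_0=(1+\zeta)\sqrt\ell$. Uniformly over $|u|\ge u_0$,
$$\frac{\varphi(u\pm\rho_2)}{p\psi(u)}\le s_0\exp\Big(\frac{(1+\zeta)\ell}2-(1-o(1))\frac{u^2}2\Big)\to0.$$
So $S(u)=o(1)$ in that range, while $\rho_2u_0\asymp1$. Therefore
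$$|S(u)|\le\rho_2\min\{|u|,u_0\}\quad\text{for all }u,\ \text{ if }p>0.\tag{11}$$

Define
$$B=\big\{j:\ U_j^2+\min\{\tilde U_j^2,u_0^2\}\ge(1+\zeta)^2L\big\}.$$
For $j\notin B$, the point $(|U_j|,\min\{|\tilde U_j|,u_0\})$ lies in $(1+\zeta)\mathcal F$. If $p=0$, then $\ell=L$, so $j\notin B$ forces $|\tilde U_j|<u_0$, and the inequality in (11) still holds at $u=\tilde U_j$. In both cases, (10) gives $|h_j|\le\varepsilon'$ for all $j\notin B$.

**The size of $B$.** If $j$ is not a decoy, $(U_j,\tilde U_j)$ is a standard normal vector in the plane plus a vector of norm $o(1)$. The conditional probability that $j\in B$ is then at most
$$\exp\big(-((1+\zeta)\sqrt L-1)^2/2\big)\le e^{-(1+\zeta)L/2}.$$
A decoy lies in $B$ only if $|U_j|\ge\varrho$, where $\varrho=(1+\zeta)\sqrt{L-\ell}$. Since $\rho_1\varrho=O(1)$, the probability that $j$ is a decoy and lies in $B$ is at most
$$2p\,e^{-\varrho^2/2+\rho_1\varrho}\le Ce^{-(1+\zeta)L/2}.$$
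Hence $\mathbb E|B|\le Cd^{(1-\zeta)/2}=o(\sigma^2)$.

Apply Lemma 6 conditionally on the data and on any randomness of the learner, and take expectations. The Bayes risk is at least $1/2-o(1)$. ∎

### A.5 Proof of Theorem 1

When $\tilde n=0$, the value $\beta^*$ does not depend on $q$ or $\Delta$. Take $q=1/2$ and $\Delta=0$. Then $\chi=0$ and $\Lambda(n,0)\to\sqrt\tau$. Theorem 2 gives the first claim, since $n\to\infty$ in that case. Theorem 3 gives the second, and for $\chi=0$ its proof uses only the models $\mathcal N(y\mu,\sigma^2I)$. ∎

### A.6 Proof of Theorem 4

**Part (a).** Let $\kappa=\sqrt{1-4\Delta^2}$. After discarding points, we may assume that $\sigma^2/m\to s^2>0$, where
$$\varepsilon^2\big(1+(1+2\Delta)^2s^2\big)<\kappa^2.\tag{12}$$
By the reduction in A.2, $w=\tilde\mu+\eta$ with $\eta=\sum_ic_i\tilde\xi_i$. Here the $\tilde\xi_i$ are independent and centered, $|c_i|\lesssim1/\tilde n$, and $\sum_ic_i^2=(1+o(1))/m$. So $\operatorname{Cov}(\eta)\preceq(s^2+o(1))I$. It follows that $\eta^\top\mu$ and $\eta^\top\tilde\mu$ are $O_P(\sqrt d)$, and that $\mathbb E\|\eta\|^2\le(s^2+o(1))d$.

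Expand
$$\|\eta\|^2=\sum_ic_i^2\|\tilde\xi_i\|^2+\sum_{i\ne i'}c_ic_{i'}\tilde\xi_i^\top\tilde\xi_{i'}.$$
We have $\mathbb E\|\tilde\xi_i\|^4\le K\sigma^4d^2$ and $\mathbb E(\tilde\xi_i^\top\tilde\xi_{i'})^2\le\sigma^4d$. The two sums therefore have variances $O(\sigma^4d^2/\tilde n^3)$ and $O(\sigma^4d/\tilde n^2)$, both of which are $o(d^2)$. Thus $\|w\|^2\le\|\tilde\mu\|^2+s^2d+o_P(d)$.

By Lemma 2 and $\|w\|_1\le\sqrt d\|w\|$,
$$M(w)\ge\sqrt d\,\|\tilde\mu\|\Big(\kappa-\varepsilon\sqrt{1+(1+2\Delta)^2s^2}\Big)-o_P(d).$$
By (12), this is at least $cd$ with high probability. Since $\sigma\|w\|=O_P(d^{3/4})$, Lemma 1 applies.

**Part (b).** Choose $\kappa_0$ and $\varepsilon'$ with $\sqrt{(1-4\Delta^2)_+}<\kappa_0<\varepsilon'<\varepsilon$. Take noise $\mathcal N(0,\sigma^2I)$ and class means $y\mu$ and $y\tilde\mu$. Fix $\tilde\mu=\kappa_0^{-1}(1,\dots,1)$, and draw the $\mu_j\in\{\pm1\}$ independently with mean $\kappa_0$. Then $\|\tilde\mu-\mu\|^2/d\to\kappa_0^{-2}-1$ in probability, so
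$$d_\nu\to\tfrac12\sqrt{1-\kappa_0^2}<\Delta.$$
The model thus lies in $\mathcal M(\Delta)$ with high probability.

The unlabeled data are independent of $\mu$. Given all the data, the $\mu_j$ are therefore independent, with means
$$h_j=\tanh\Big(\operatorname{artanh}\kappa_0+\sigma^{-2}\sum_iy_ix_{ij}\Big).$$
By the assumption on $n$,
$$\max_j\Big|\sigma^{-2}\sum_iy_ix_{ij}\Big|\le\frac n{\sigma^2}+O_P\Big(\frac{\sqrt{n\log d}}\sigma\Big)=o_P(1).$$
So $\|h\|_\infty\le\varepsilon'$ with high probability. Lemma 6, with $\chi=0$ and $B=\emptyset$, shows that the Bayes risk is at least $1/2-o(1)$. ∎

### A.7 Proof of Corollary 1

Suppose first that $\Delta\to0$. Since $n$ is fixed, the values of $\Lambda$ in Theorems 2 and 3 both equal $\sqrt{m\ell}/\sigma+o(1)$. As $2^{-7}<1\%$, these two theorems and monotonicity in $\tilde n$ give the asymptotic formula.

For the order statement, pass to a subsequence on which $\Delta\to\Delta_0$. The case $\Delta_0=0$ has just been treated. If $\Delta_0>0$, then $\ell\asymp1$. Theorem 4(a), applied with a fixed shift slightly above $\Delta_0$, gives $\tilde n^*\lesssim\sqrt d$.

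Suppose that $\tilde n^*=o(\sqrt d)$ along a further subsequence. Choose $\Delta'\to0$ so slowly that $\tilde n^*\log(1/\Delta')=o(\sqrt d)$. Theorem 3 then gives
$$\beta^*(n,\tilde n^*,\Delta)\ge\beta^*(n,\tilde n^*,\Delta')\to1/2,$$
which contradicts the definition of $\tilde n^*$. Hence $\tilde n^*\asymp\sqrt d$. ∎
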